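\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\dd}{\mathrm d}
\newcommand{\mby}{\mathbf y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\End}{End}

\title{Bi-invariant Geodesic Regression:\\ Time Windows, Curvature, and the Fourth Engel Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
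\maketitle

\begin{abstract}
Bi-invariant geodesic regression fits a geodesic to Lie group data in a way that is unaffected by changes of the reference frame. Its definition requires that a time window be chosen and rescaled to $[0,1]$. We ask whether the fitted geodesic depends on this choice. We prove that it is independent of the window if and only if the Lie algebra satisfies the Engel identity $\ad_x^4=0$. For a general torsion-free connection, the condition is that the Jacobi operators along each geodesic anticommute. We compute the leading term of the dependence and give four points, arbitrarily close together, whose fitted trend in one coordinate can be set to any value by the window alone. We also classify the window-independent estimators that weight the residuals linearly and identify the one that best approximates the bi-invariant estimator.
\end{abstract}

\section{Introduction}

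Rigid motions, joint configurations, and truncated path signatures are all elements of Lie groups. Recording such observations requires conventions, most visibly a reference frame, and a statistical conclusion should not change when a convention does. For the mean, the exponential barycenter of the canonical Cartan--Schouten connection meets this demand~\cite{PA13,PL20}. For regression, Fletcher's least-squares method~\cite{Fle13} needs a Riemannian metric, and many groups have no bi-invariant one.

Schade, von Tycowicz, and Hanik~\cite{STH25} removed the metric from the normal equations by replacing adjoint differentials with weighted inverse differentials. They proved that the resulting estimator commutes with left and right translations. Hanik and von Tycowicz~\cite{HT26} then showed that, for concentrated data, it exists, is locally unique, and is the limit of a linearly convergent iteration.

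One convention remains. Both works take the explanatory variable in $[0,1]$, which is treated in~\cite{STH25} as no loss of generality. To study subjects aged between 60 and 70, one must therefore pick a \emph{window}, say $[60,70]$ or $[0,100]$, and map it affinely onto $[0,1]$. In linear regression and in Riemannian least squares, this choice has no effect on the fitted curve. To our knowledge, it has not been asked whether the same holds for the bi-invariant estimator.

We show that it holds exactly when $\ad_x^4=0$ for all $x$ in the Lie algebra. The window is thus irrelevant on nilpotent groups of step at most four, including curved ones, and it matters on every connected group that is not nilpotent, such as $SO(3)$ and $SE(3)$. This is a special case of a criterion for all torsion-free connections (Theorem~\ref{thm:main}). The proof rests on an exact differential equation for the weights of the estimator. Up to a term that is quadratic in the curvature, they are the least-squares weights for the curvature of the \emph{opposite} sign. Dropping that term gives a window-independent estimator, which we call the dual estimator. More generally, we classify the window-independent linear weightings by two tensor fields (Theorem~\ref{thm:class}).

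We also measure the dependence when the Engel identity fails. For data of size $\varepsilon$ with at least four distinct times, any two fixed windows give fits that differ at exact order $\varepsilon^5$. If the window may grow while the fit stays in a given neighborhood, a difference already occurs at order $\varepsilon^2$. On simply connected split solvable groups, the difference is unbounded.

Section~\ref{sec:background} recalls the estimator and states the problem. Section~\ref{sec:prelim} derives the equation for the weights. Section~\ref{sec:independence} contains the criterion and the classification, and Section~\ref{sec:size} the quantitative results.

\section{Background and Problem Setting}\label{sec:background}

\subsection{Bi-invariant Geodesic Regression}

The estimator only uses geodesics, so we state it on a smooth $d$-dimensional manifold $M$ with a torsion-free connection. Let $U\subseteq M$ be a nonempty normal convex set, that is, an open set that is a normal neighborhood of each of its points~\cite{KN}. Two points $g_0,g_1\in U$ are then joined in $U$ by a unique geodesic $[0,1]\ni\tau\mapsto\Gamma_\tau(g_0,g_1)$, and no geodesic in $U$ contains a pair of conjugate points. We write $\partial_0$ and $\partial_1$ for the differentials with respect to $g_0$ and $g_1$.

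Our main example is a Lie group $G$ with Lie algebra $\g$ and the canonical Cartan--Schouten connection, given by $\nabla_XY=\frac12[X,Y]$ on left-invariant fields. Its geodesics are the curves $g\exp(tv)$, and its curvature tensor is $\mathrm{Rm}(X,Y)V=-\frac14[[X,Y],V]$; see~\cite{PL20}.

Let $(f_i,t_i)\in U\times\R$, $i=1,\dots,N$, be a data set. A \emph{window} for it is an interval $[a,b]$, $a<b$, that contains all $t_i$.

\begin{definition}\label{def:fit}
Let $\gamma$ be a geodesic in $U$ defined on the window $[a,b]$. Set $g_0:=\gamma(a)$, $g_1:=\gamma(b)$, and $\tau_i:=(t_i-a)/(b-a)$. We call $\gamma$ an \emph{$[a,b]$-fit} if
\begin{align}
\sum_{i=1}^N(1-\tau_i)^2\bigl(\partial_0\Gamma_{\tau_i}(g_0,g_1)\bigr)^{-1}\Log_{\gamma(t_i)}(f_i)&=0,\label{eq:bi0}\\
\sum_{i=1}^N\tau_i^2\bigl(\partial_1\Gamma_{\tau_i}(g_0,g_1)\bigr)^{-1}\Log_{\gamma(t_i)}(f_i)&=0.\label{eq:bi1}
\end{align}
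\end{definition}

This is the bi-invariant estimator of~\cite[Definition~1]{STH25} and~\cite[Definition~2.1]{HT26} for the rescaled times, read in the original time. A summand with $\tau_i=1$ in~\eqref{eq:bi0} or $\tau_i=0$ in~\eqref{eq:bi1} stands for its limit, which is zero.

\subsection{Dependence on the Window}

\begin{definition}
An estimator is \emph{window independent on $U$} if, for every data set in $U$, every geodesic $\gamma:J\to U$, and all windows $[a,b],[a',b']\subseteq J$, the geodesic is an $[a,b]$-fit if and only if it is an $[a',b']$-fit.
\end{definition}

The definition compares solution sets, so it needs neither existence nor uniqueness.

\begin{remark}
Always using the tight window $[\min t_i,\max t_i]$ does not avoid the question. Suppose that $\gamma$ has been fitted in this way and that a later observation lies exactly on $\gamma$. It adds nothing to the sums, but it enlarges the window. Without window independence, an observation that confirms the prediction exactly can therefore change the fit.
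\end{remark}

\section{Preliminaries and the Weight Equation}\label{sec:prelim}

\subsection{Jacobi Field Preliminaries}

Let $\gamma:J\to U$ be a geodesic. Parallel transport identifies all tangent spaces along $\gamma$ with one vector space $E$, and covariant derivatives become ordinary derivatives in $t$, denoted by primes. The residuals and the Jacobi operators are
$$
r_i:=\Log_{\gamma(t_i)}(f_i)\in E,\qquad R(t):=\mathrm{Rm}\bigl(\,\cdot\,,\dot\gamma(t)\bigr)\dot\gamma(t)\in\End E .
$$
For $c\in J$, let $S_c:J\to\End E$ solve
$$
S_c''+RS_c=0,\qquad S_c(c)=0,\qquad S_c'(c)=I .
$$
We abbreviate $s:=t-c$. Then $S_c=sT_c$, where $T_c(t):=\int_0^1S_c'(c+\lambda s)\,\dd\lambda$ is smooth in $(c,t)$. This operator is invertible, because $T_c(c)=I$ and there are no conjugate points. We define
$$
K_c:=sT_c^{-1}\qquad\text{and}\qquad A_c:=T_c'T_c^{-1}.
$$

\begin{lemma}\label{lem:weights}
The geodesic $\gamma$ is an $[a,b]$-fit if and only if
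\begin{equation}\label{eq:fit}
\sum_{i=1}^NK_a(t_i)r_i=0\qquad\text{and}\qquad\sum_{i=1}^NK_b(t_i)r_i=0 .
\end{equation}
\end{lemma}
\begin{proof}
Varying $g_1$ while $g_0$ is fixed produces a Jacobi field that vanishes at $a$. Hence $\partial_1\Gamma_{\tau_i}=S_a(t_i)S_a(b)^{-1}$. Since $K_c=s^2S_c^{-1}$ for $s\ne0$, the left-hand side of~\eqref{eq:bi1} is
$$
(b-a)^{-2}S_a(b)\sum_iK_a(t_i)r_i ,
$$
and $S_a(b)$ is invertible. Exchanging $a$ and $b$ treats~\eqref{eq:bi0}.
\end{proof}

On a Lie group, let $\gamma(t)=g\exp(tv)$, identify $E=T_gG$ with $\g$ by left translation, and put $Z:=\frac12\ad_v$. In the left trivialization, the parallel fields are $e^{-tZ}x$, $x\in\g$. Thus $R=-Z^2$, and $T_c=\sinh(sZ)/(sZ)$ in the sense of the entire power series. Writing $h(sZ)$ for its inverse, we obtain
\begin{equation}\label{eq:group}
r_i=e^{t_iZ}\log\bigl(\gamma(t_i)^{-1}f_i\bigr),\qquad K_c=s\,h(sZ),\qquad
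h(\zeta):=\frac{\zeta}{\sinh\zeta}=1-\frac{\zeta^2}{6}+\frac{7\zeta^4}{360}-\cdots .
\end{equation}
This is~\cite[Lemma~3.1]{HT26} written in a parallel frame.

\subsection{The Weight Equation}

The first identity below is a form of the classical Riccati equation for Jacobi fields~\cite{EH90}. The second one is the basis of this work.

\begin{lemma}\label{lem:ode}
We have $A_c(c)=0$ and
\begin{gather}
2A_c+s\bigl(A_c'+A_c^2+R\bigr)=0,\label{eq:riccati}\\
K_c'=T_c^{-1}(I-sA_c),\qquad K_c''=K_c\bigl(R+2A_c^2\bigr).\label{eq:weight}
\end{gather}
\end{lemma}
\begin{proof}
We omit the index $c$. From $T'=AT$ we get $T''=(A'+A^2)T$. Inserting this into $0=S''+RS=2T'+sT''+sRT$ gives~\eqref{eq:riccati}, and $s=0$ gives $A(c)=0$. Next, $(T^{-1})'=-T^{-1}A$ yields the formula for $K'$ and
$$
K''=T^{-1}\bigl(-2A-sA'+sA^2\bigr).
$$
By~\eqref{eq:riccati}, the bracket equals $s(R+2A^2)$.
\end{proof}

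By the \emph{rows} of $K_c$ we mean the covector fields $\ell K_c$, $\ell\in E^*$. Equation~\eqref{eq:fit} has the form
\begin{equation}\label{eq:W}
\sum_{i=1}^Nu(t_i)r_i=0\qquad\text{for all }u\in\cW,
\end{equation}
where $\cW$ is spanned by the rows of $K_a$ and $K_b$. Such a condition determines its space of weights.

\begin{lemma}\label{lem:span}
Let $\cW$ and $\cW'$ be finite-dimensional spaces of covector fields along $\gamma:J\to U$. If they impose equivalent conditions~\eqref{eq:W} on all data sets in $U$ with times in $J$, then $\cW=\cW'$.
\end{lemma}
\begin{proof}
All sufficiently small $r_1,\dots,r_N$ occur as residuals, namely for $f_i=\Exp_{\gamma(t_i)}(r_i)$. By homogeneity, $\cW$ and $\cW'$ therefore have the same common kernel as spaces of linear forms on the finitely supported functions $J\to E$. A finite-dimensional space of linear forms is determined by its common kernel.
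\end{proof}

\section{Window Independence}\label{sec:independence}

In~\eqref{eq:weight}, the window enters the coefficient only through $A_c^2$. We first show that this term is the only obstruction to window independence and express its vanishing by the curvature. Afterwards, we describe the estimators that have no such obstruction.

\subsection{The Curvature Criterion}

\begin{theorem}[Criterion for window independence]\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The estimator of Definition~\ref{def:fit} is window independent on $U$.
\item[(ii)] Along every geodesic in $U$, we have $A_c(t)^2=0$ for all $c$ and $t$.
\item[(iii)] Along every geodesic in $U$, we have $R(c)R(t)+R(t)R(c)=0$ for all $c$ and $t$.
\end{enumerate}
In this case, the fits are given by~\eqref{eq:W}, where $\cW$ is the solution space of $u''=uR$.
\end{theorem}
\begin{proof}
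Since $U$ is open, we may assume that each geodesic is defined on an open interval $J$.

(ii)$\Rightarrow$(i). By~\eqref{eq:weight}, the rows of all $K_c$ lie in the $2d$-dimensional solution space of $u''=uR$. Evaluation at $a$ and $b$ shows that $(\ell,\tilde\ell)\mapsto\ell K_a+\tilde\ell K_b$ is injective. So the rows of $K_a$ and $K_b$ span the whole solution space, for every window. This also proves the last assertion.

(i)$\Rightarrow$(ii). Fix $t\in J$ and choose $a<t<b$ in $J$. Let $\cV\subseteq(E^*)^3$ consist of the triples $(u(t),u'(t),u''(t))$, where $u$ runs through the span of the rows of $K_a$ and $K_b$. Then $\dim\cV\le2d$. Lemma~\ref{lem:span}, applied on the intersection of two windows, shows that $\cV$ does not depend on $a$ and $b$.

Every $c\ne t$ in $J$ is an endpoint of such a window. For $\ell\in E^*$, the row $\ell\,T_c(t)K_c(\cdot)$ and~\eqref{eq:weight} therefore give
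\begin{equation}\label{eq:jet}
\Bigl(s\ell,\ \ell\bigl(I-sA_c(t)\bigr),\ s\ell\bigl(R(t)+2A_c(t)^2\bigr)\Bigr)\in\cV .
\end{equation}
Letting $c\to t$, we find $(0,\ell,0)\in\cV$ for all $\ell$. We may thus remove the middle entry of~\eqref{eq:jet} and divide by $s$:
$$
\bigl(\ell,\ 0,\ \ell R(t)+2\ell A_c(t)^2\bigr)\in\cV .
$$
Letting $c\to t$ again, we find $(\ell,0,\ell R(t))\in\cV$. Hence $\cV$ contains the $2d$-dimensional space $\{(\ell,\tilde\ell,\ell R(t)):\ell,\tilde\ell\in E^*\}$ and is equal to it. The last display now forces $A_c(t)^2=0$.

(ii)$\Rightarrow$(iii). Write $\{X,Y\}:=XY+YX$ and
$$
B_c(t):=\int_c^t(\lambda-c)^2R(\lambda)\,\dd\lambda .
$$
If $A_c^2=0$, then~\eqref{eq:riccati} gives $(s^2A_c)'=-s^2R$. Hence $B_c=-s^2A_c$ and $B_c(t)^2=0$. Differentiation in $t$ yields $\{R(t),B_c(t)\}=0$ for all $c$ and $t$. Since $\partial_c^3B_c(t)=-2R(c)$, three differentiations in $c$ give (iii).

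(iii)$\Rightarrow$(ii). We have
$$
B_c(t)^2=\frac12\int_c^t\!\!\int_c^t(\lambda-c)^2(\mu-c)^2\{R(\lambda),R(\mu)\}\,\dd\lambda\,\dd\mu=0 .
$$
Therefore, the smooth function
$$
\tilde A:=-s^{-2}B_c=-s\int_0^1\lambda^2R(c+\lambda s)\,\dd\lambda
$$
has square zero and satisfies~\eqref{eq:riccati}. Let $\tilde T'=\tilde A\tilde T$ with $\tilde T(c)=I$. By the computation in Lemma~\ref{lem:ode}, $s\tilde T$ solves the initial value problem that defines $S_c$. Thus $\tilde T=T_c$ and $\tilde A=A_c$.
\end{proof}

A Lie algebra is called \emph{4-Engel} if $\ad_x^4=0$ for all of its elements $x$.

\begin{corollary}[Lie groups and Riemannian manifolds]\label{cor:engel}
On a normal convex subset of a Lie group, the bi-invariant estimator is window independent if and only if $\g$ is 4-Engel. For the Levi-Civita connection of a Riemannian metric, it is window independent on $U$ if and only if $U$ is flat.
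\end{corollary}
\begin{proof}
On a group, $R=-\frac14\ad_v^2$ is constant. So (iii) says that $\ad_v^4=0$ for all small $v$, and hence for all $v$. In the Riemannian case, $R(t)$ is self-adjoint, and $R(t)^2=0$ implies $R(t)=0$. Thus (iii) holds exactly when all sectional curvatures vanish.
\end{proof}

The exponent four arises because the obstruction is quadratic in the curvature, which is itself quadratic in $\ad_v$. Every nilpotent Lie algebra of step at most four is 4-Engel. Conversely, a real 4-Engel Lie algebra is nilpotent of step at most seven~\cite{Tra93}. For example, the free nilpotent groups on at least two generators, in which truncated signatures lie~\cite{CDM23}, have a window-independent estimator exactly up to level four. For the unitriangular $n\times n$ matrices, the condition is $n\le5$.

\begin{remark}
For general connections, (iii) is equivalent neither to $R(t)^2=0$ nor to $R(c)R(t)=0$. Given a smooth matrix function $\Omega$, consider the torsion-free connection on $\R\times\R^n$ with geodesic equations
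$$
\ddot\xi=0,\qquad\ddot\eta=-\dot\xi^2\,\Omega(\xi)\eta .
$$
If $\dot\xi=0$, then $R=0$. Otherwise, $\dot\gamma$ and the coordinate fields of $\eta$ form a parallel frame, in which $R=0\oplus\dot\xi^2\Omega(\xi)$. For $\Omega(\xi)=\bigl(\begin{smallmatrix}\xi&-\xi^2\\1&-\xi\end{smallmatrix}\bigr)$, we have $\{\Omega(\xi_1),\Omega(\xi_2)\}=-(\xi_1-\xi_2)^2I$. All Jacobi operators then have square zero, but (iii) fails. If $\Omega(\xi)$ is exterior multiplication by $e_1+\xi e_2$ on $\bigwedge\R^2$, then (iii) holds, although $\Omega(\xi_1)\Omega(\xi_2)\ne0$ for $\xi_1\ne\xi_2$.
\end{remark}

\subsection{Classification of Window-Independent Weightings}

We now allow arbitrary smooth, nondegenerate weights on the residuals.

\begin{definition}
A \emph{weighting} on $U$ assigns to each geodesic $\eta:[0,1]\to U$ covector fields $u_1,\dots,u_{2d}$ along $\eta$. They are required to depend smoothly on $(\dot\eta(0),\tau)\in TU\times[0,1]$, and the pairs $(u_j(\tau),u_j'(\tau))$ must form a basis of $(T^*_{\eta(\tau)}M)^2$ for every $\tau$.

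For a geodesic $\gamma:[a,b]\to U$, take $\eta(\tau)=\gamma(a+(b-a)\tau)$ and let $\cW^{[a,b]}_\gamma$ be the span of the fields $t\mapsto u_j\bigl(\frac{t-a}{b-a}\bigr)$. The $[a,b]$-fits of the weighting are defined by~\eqref{eq:W} with $\cW=\cW_\gamma^{[a,b]}$.
\end{definition}

If the weights along constant geodesics are those of linear regression, then the basis condition holds by continuity once $U$ is small enough. Locally, the definition thus covers both the bi-invariant estimator and least squares. The next proof uses the fact, familiar from the theory of sprays~\cite{APS60}, that a homogeneous function that is smooth at the origin is a polynomial.

\begin{theorem}[Classification]\label{thm:class}
The estimator of a weighting is window independent on $U$ if and only if there are smooth sections $P$ of $T^*U\otimes\End TU$ and $Q$ of $S^2T^*U\otimes\End TU$ such that each $\cW_\gamma^{[a,b]}$ is the solution space of
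\begin{equation}\label{eq:PQ}
u''=u'P(\dot\gamma)+u\,Q(\dot\gamma,\dot\gamma).
\end{equation}
Every pair $(P,Q)$ occurs, and different pairs give different estimators.
\end{theorem}
\begin{proof}
Equation~\eqref{eq:PQ} is invariant under affine changes of $t$ and does not refer to a window. Its solutions, with initial values taken from a smooth frame of $(T^*U)^2$, therefore form a window-independent weighting. By Lemma~\ref{lem:span}, the estimator determines the solution spaces, and these determine $P$ and $Q$.

Conversely, consider a window-independent weighting. By the basis condition, there are unique smooth endomorphisms $p(v,\tau)$ and $q(v,\tau)$, where $v=\dot\eta(0)$, such that $u_j''=u_j'p+u_jq$ for all $j$. In particular, $\cW_\gamma^{[a,b]}$ is the solution space of a unique equation
$$
u''=u'P_\gamma(t)+u\,Q_\gamma(t).
$$
Let $a\le t<t+\lambda\le b$. By Lemma~\ref{lem:span}, $\cW_\gamma^{[t,t+\lambda]}$ is the restriction of $\cW_\gamma^{[a,b]}$. Comparing the coefficients of the two equations at the time $t$ gives
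$$
p\bigl(\lambda\dot\gamma(t),0\bigr)=\lambda P_\gamma(t),\qquad q\bigl(\lambda\dot\gamma(t),0\bigr)=\lambda^2Q_\gamma(t).
$$
In each tangent space, let $P$ be the linear Taylor term of $p(\cdot,0)$ at the origin, and let $Q$ be the quadratic Taylor term of $q(\cdot,0)$. These are smooth tensor fields. Differentiation at $\lambda=0$ shows that $P_\gamma(t)=P(\dot\gamma(t))$ and $Q_\gamma(t)=Q(\dot\gamma(t),\dot\gamma(t))$. The case $t=b$ follows by continuity.
\end{proof}

The curvature provides a distinguished family of such pairs. For $\kappa\in\R$, we define the \emph{$\kappa$-estimator} by the equation
$$
u''=-\kappa\,uR .
$$
On a Riemannian manifold, the solutions for $\kappa=1$ are the metric duals of the Jacobi fields, so~\eqref{eq:W} consists of Fletcher's normal equations~\cite{Fle13}. For $\kappa=0$, we obtain $\sum r_i=\sum t_ir_i=0$. These sums are the parallel transport approximation of the least-squares gradient due to Kim et al.~\cite{Kim14}; see also~\cite{SO20}. We call the case $\kappa=-1$ the \emph{dual estimator}. By Theorem~\ref{thm:main}, the bi-invariant estimator is window independent exactly when it equals the dual estimator. On a Lie group, the equations of the latter are
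\begin{equation}\label{eq:dual}
\sum_{i=1}^N\cos(t_iZ)\,r_i=0,\qquad\sum_{i=1}^N\frac{\sin(t_iZ)}{Z}\,r_i=0 .
\end{equation}

The symmetries of a group leave only finitely many parameters in the classification. Here, equivariance is required whenever the transformed data and geodesic remain in $U$.

\begin{corollary}\label{cor:sym}
Let $G$ be connected and $e\in U$. The estimators of Theorem~\ref{thm:class} that are equivariant under left and right translations correspond to the $\Ad$-invariant pairs $(P,Q)$ on $\g$. Such an estimator is equivariant under inversion if and only if $P=0$. On $SO(3)$, those that have all these symmetries and reduce to linear regression on one-parameter subgroups are exactly the $\kappa$-estimators.
\end{corollary}
\begin{proof}
A diffeomorphism $\phi$ that preserves the connection carries the estimator of $(P,Q)$ to that of $(\phi_*P,\phi_*Q)$. By the uniqueness in Theorem~\ref{thm:class}, applied on small normal convex sets, equivariance is equivalent to invariance of $P$ and $Q$. This proves the first claim. Inversion has differential $-I$ at $e$, so it maps a bi-invariant pair $(P,Q)$ to $(-P,Q)$.

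For $SO(3)$, the irreducible summands of $S^2\g$ have dimensions $1,5$ and those of $\End\g$ have dimensions $1,3,5$. All are of real type. Hence $Q(v,v)=\frac\kappa4\ad_v^2+\mu|v|^2I$ with $\kappa,\mu\in\R$. Inside a one-parameter subgroup, the residuals are multiples of $v$, and their scalar weights solve $u''=\mu|v|^2u$. By Lemma~\ref{lem:span}, this is linear regression if and only if $\mu=0$.
\end{proof}

\section{The Size of the Dependence}\label{sec:size}

From now on, we work on a Lie group and fix a norm on $\g$. The times are fixed and take at least three distinct values. Shifting times and windows together changes nothing, so we assume $\sum t_i=0$ and set $\sigma:=\sum t_i^2$. We write
$$
f_i=\exp(y_i),\qquad\mby=(y_1,\dots,y_N),\qquad\gamma_\theta(t)=\exp(x)\exp(tv),\qquad\theta=(x,v).
$$
Ordinary linear regression of $\mby$ in $\g$ has the intercept, slope, and residuals
$$
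\bar y:=\frac1N\sum_iy_i,\qquad w:=\frac1\sigma\sum_it_iy_i,\qquad\rho_i:=y_i-\bar y-t_iw .
$$

\subsection{Fixed Windows}

Fix a window $[a,b]$; the constants in this subsection may depend on it. Consider weights $W_c(t,v)\in\End\g$, $c\in\{a,b\}$, that are analytic in $v$ near $0$ and satisfy $W_c(t,0)=(t-c)I$. With $r_i$ from~\eqref{eq:group}, the map
$$
F(\theta,\mby):=\Bigl(\sum_iW_c(t_i,v)\,r_i\Bigr)_{c=a,b}
$$
is analytic near $0$. The linear part of $r_i$ is $y_i-x-t_iv$. Hence the linear part of $F$ is $H\bigl((\bar y,w)-\theta\bigr)$, where
$$
H(x,v):=(\sigma v-cNx)_{c=a,b}.
$$
The map $H$ is invertible: for every function $q:\R\to\g$,
\begin{equation}\label{eq:Lambda}
\Lambda_{[a,b]}(q):=H^{-1}\bigl(q(a),q(b)\bigr)=\left(-\frac{q(b)-q(a)}{N(b-a)},\ \frac{bq(a)-aq(b)}{\sigma(b-a)}\right).
\end{equation}
Up to factors that do not involve the window, these are the coefficients of the secant of $q$ through $a$ and $b$. By the implicit function theorem, $F=0$ has a unique small solution $\theta(\mby)$ for small $\mby$. It is analytic and equals $(\bar y,w)+\cO(\|\mby\|^2)$.

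For $W_c=K_c$, we denote this solution by $\theta^{[a,b]}$. It is the local estimator of~\cite{HT26}. For an $\Ad$-invariant pair $(P,Q)$, we take the matrix solution of~\eqref{eq:PQ} with $W_c(c)=0$ and $W_c'(c)=I$, that is,
\begin{equation}\label{eq:WPQ}
W_c=sI+\frac{s^2}{2}P(v)+\frac{s^3}{6}\bigl(P(v)^2+Q(v,v)\bigr)+\cO(\|v\|^3).
\end{equation}
For small $v$, the rows of $W_a$ and $W_b$ span all solutions of~\eqref{eq:PQ}. The resulting $\theta_{P,Q}$ is therefore independent of the window. For the $\kappa$-estimator, we write $\theta_\kappa$.

Differences between these estimators are governed by the polynomials
$$
q_n(c):=\sum_i(t_i-c)^n\rho_i .
$$

\begin{lemma}\label{lem:compare}
Suppose that two families of weights satisfy $\widetilde W_c-W_c=(t-c)^{m+1}D(v)+\cO(\|v\|^{m+1})$, where $D:\g\to\End\g$ is a homogeneous polynomial of degree $m\ge1$. Then their solutions satisfy
$$
\tilde\theta(\mby)-\theta(\mby)=\Lambda_{[a,b]}\bigl(D(w)q_{m+1}\bigr)+\cO(\|\mby\|^{m+2}).
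$$
\end{lemma}
\begin{proof}
At $\theta=\theta(\mby)$, we have $v=w+\cO(\|\mby\|^2)$ and $r_i=\rho_i+\cO(\|\mby\|^2)$. Since $F(\theta,\mby)=0$,
$$
\widetilde F(\theta,\mby)=\bigl(D(w)q_{m+1}(c)\bigr)_{c=a,b}+\cO(\|\mby\|^{m+2}).
$$
Since $\widetilde F(\tilde\theta,\mby)=0$, integrating $\partial_\theta\widetilde F$ along the segment from $\tilde\theta$ to $\theta$ also gives $\widetilde F(\theta,\mby)=\bigl(H+\cO(\|\mby\|)\bigr)(\tilde\theta-\theta)$. Comparing the two expressions proves the claim.
\end{proof}

To see that a leading term is not zero, we use the following \emph{test data}. Choose three indices $j,k,l$ with distinct times and put $\Sigma:=t_j+t_k+t_l$. Let $\delta_j:=1/((t_j-t_k)(t_j-t_l))$, define $\delta_k$ and $\delta_l$ likewise, and let all other $\delta_i$ vanish. These are the coefficients of a second divided difference, so $\sum_i\delta_it_i^n$ equals $0,0,1,\Sigma$ for $n=0,1,2,3$. For arbitrary $w,z\in\g$, the data $y_i:=t_iw+\delta_iz$ therefore have intercept $0$, slope $w$, and residuals $\delta_iz$. Moreover,
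\begin{equation}\label{eq:test}
q_2=z,\qquad q_3=(\Sigma-3c)z,\qquad q_5=\chi(c)z,
\end{equation}
where $\chi(c)=-10c^3+10\Sigma c^2+\cdots$ is a real cubic polynomial.

\begin{theorem}[Exact order for fixed windows]\label{thm:five}
For every window,
\begin{equation}\label{eq:five}
\theta^{[a,b]}(\mby)=\theta_{-1}(\mby)+\frac1{1440}\Lambda_{[a,b]}\bigl(\ad_w^4q_5\bigr)+\cO(\|\mby\|^6).
\end{equation}
Suppose that $\g$ is not 4-Engel and that $[a,b]\ne[a',b']$ are two windows. If there are at least four distinct times, or if one of the windows is tight, then $\theta^{[a,b]}-\theta^{[a',b']}$ vanishes to order exactly five at $\mby=0$. In particular, the two fits differ on an open dense subset of a ball around $\mby=0$.
\end{theorem}
\begin{proof}
The dual estimator has the weights $\sin(sZ)/Z$. By~\eqref{eq:group},
$$
K_c-\frac{\sin(sZ)}{Z}=\Bigl(\frac7{360}-\frac1{120}\Bigr)s^5Z^4+\cO(\|v\|^6)=\frac{s^5}{1440}\ad_v^4+\cO(\|v\|^6).
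$$
Lemma~\ref{lem:compare} gives~\eqref{eq:five}.

Choose $w$ and $z$ with $\ad_w^4z\ne0$, and assume that the terms of degree five agree for the two windows. Evaluating them on test data shows that $\chi$ has the same secant through $a,b$ as through $a',b'$. Subtracting this secant from $\chi$ leaves a cubic that vanishes on the set $\{a,b,a',b'\}$. This set has at least three elements. So it has exactly three, and their sum is $\Sigma$.

This must hold for every choice of $j,k,l$. With four distinct times, there are two choices with different $\Sigma$, a contradiction. If $[a,b]$ is tight, choose $t_j=a$ and $t_l=b$. The third element of the set is then $t_k\in(a,b)$, which cannot be an endpoint of a window. The final claim holds because a nonzero analytic map on a ball has a nowhere dense zero set.
\end{proof}

No other estimator from Corollary~\ref{cor:sym} comes as close to the bi-invariant estimator as the dual one.

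\begin{proposition}\label{prop:closest}
If an $\Ad$-invariant pair satisfies $\theta_{P,Q}=\theta^{[a,b]}+\cO(\|\mby\|^4)$, then it is the pair of the dual estimator. Furthermore,
$$
\theta_\kappa=\theta^{[a,b]}+\frac{\kappa+1}{24}\Lambda_{[a,b]}\bigl(\ad_w^2q_3\bigr)+\cO(\|\mby\|^4).
$$
\end{proposition}
\begin{proof}
By~\eqref{eq:five}, we may replace $\theta^{[a,b]}$ with $\theta_{-1}$. Lemma~\ref{lem:compare} and~\eqref{eq:WPQ} give
$$
\theta_{P,Q}-\theta_{-1}=\tfrac12\Lambda_{[a,b]}\bigl(P(w)q_2\bigr)+\cO(\|\mby\|^3).
$$
If $P=0$, they give
$$
\theta_{0,Q}-\theta_{-1}=\tfrac16\Lambda_{[a,b]}\bigl((Q(w,w)+\tfrac14\ad_w^2)q_3\bigr)+\cO(\|\mby\|^4).
$$
The map $\Lambda_{[a,b]}$ is injective on affine functions. By~\eqref{eq:test}, agreement up to $\cO(\|\mby\|^4)$ thus forces first $P=0$ and then $Q(w,w)=-\frac14\ad_w^2$. The stated formula is the case $Q(w,w)=\frac\kappa4\ad_w^2$.
\end{proof}

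\begin{remark}
The proposition implies $\theta^{[a,b]}-\theta_1=2(\theta_0-\theta_1)+\cO(\|\mby\|^4)$. On a group with a bi-invariant metric, the bi-invariant estimator is therefore, to leading order, twice as far from least squares as the parallel transport approximation, whose weights ignore the curvature.
\end{remark}

\begin{remark}[Computation]
The dual estimator can be computed by the iteration
$$
x\leftarrow x+\frac1N\sum_i\cos(t_iZ)\,r_i,\qquad v\leftarrow v+\frac1\sigma\sum_i\frac{\sin(t_iZ)}{Z}\,r_i .
$$
This map and its derivative in $\theta$ vanish at $(\theta,\mby)=0$. For small $\mby$, it is therefore a contraction of a small closed ball, and the iterates converge linearly to $\theta_{-1}(\mby)$.
\end{remark}

\subsection{Growing Windows}

The fifth-order term in~\eqref{eq:five} is cubic in $(a,b)$. This suggests that windows of length comparable to $1/\|\mby\|$ have an effect of second order. The next result confirms this on every group that fails the Engel identity.

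\begin{proposition}\label{prop:two}
Suppose that $\g$ is not 4-Engel, and let $U$ be any normal convex neighborhood of $e$. There are $\mby\in\g^N$ and $C>0$ such that, for all small $\varepsilon>0$, the data $\exp(\varepsilon y_i)$ have a $[-1/\varepsilon,2/\varepsilon]$-fit $\gamma_\theta$ in $U$ with
$$
\|\theta-\theta_{-1}(\varepsilon\mby)\|\ge C\varepsilon^2 .
$$
\end{proposition}
\begin{proof}
Take test data with $\ad_w^4z\ne0$, where $w$ is fixed and sufficiently small. Substitute $\theta=\varepsilon(\xi,\nu)$. The vectors $r_i/\varepsilon$, and hence the moments
$$
m_n:=\varepsilon^{-1}\sum_it_i^nr_i ,
$$
are analytic in $(\xi,\nu,\varepsilon)$ near $(0,w,0)$. For $\varepsilon=0$, we have $m_0=-N\xi$ and $m_1=\sigma(w-\nu)$. At $(0,w,0)$, we have $m_2=z$.

Put $\zeta:=\frac12\ad_\nu$ and $k(s):=s\,h(s\zeta)$. For the given window, $\varepsilon K_a(t)=k(1+\varepsilon t)$ and $-\varepsilon K_b(t)=k(2-\varepsilon t)$. For $s=1,2$, consider the power series in $\zeta$
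$$
\alpha_s:=k(s)^{-1}k'(s)=\frac1s+\cdots,\qquad\beta_s:=k(s)^{-1}k''(s)=-\zeta^2+\frac29s^2\zeta^4+\cdots .
$$
Taylor expansion turns~\eqref{eq:fit} into
$$
m_0+\varepsilon\alpha_1m_1+\frac{\varepsilon^2}2\beta_1m_2=\cO(\varepsilon^3),\qquad
m_0-\varepsilon\alpha_2m_1+\frac{\varepsilon^2}2\beta_2m_2=\cO(\varepsilon^3).
$$
Here and in the next display, $\cO(\varepsilon^n)$ denotes $\varepsilon^n$ times an analytic function of $(\xi,\nu,\varepsilon)$. We subtract the equations, divide by $\varepsilon(\alpha_1+\alpha_2)$, and insert the result into the first equation. For $\varepsilon\ne0$, this gives the equivalent system
$$
m_0=\cO(\varepsilon^2),\qquad m_1=\varepsilon\,\varphi(\zeta)m_2+\cO(\varepsilon^2),\qquad
\varphi(\zeta):=\frac{\beta_2-\beta_1}{2(\alpha_1+\alpha_2)}=\frac29\zeta^4+\cdots .
$$
The equations~\eqref{eq:dual} have the same form with $\varphi=0$.

By the implicit function theorem, both systems have solutions that are analytic in $\varepsilon$ and equal $(0,w)$ at $\varepsilon=0$. Their $\nu$-components differ by
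$$
-\varepsilon\sigma^{-1}\varphi\bigl(\tfrac12\ad_w\bigr)z+\cO(\varepsilon^2).
$$
Since $w$ is small, $\varphi(\frac12\ad_w)$ is an invertible operator times $\ad_w^4$, so the leading term is not zero. Multiplication by $\varepsilon$ gives the estimate. Finally, $\gamma_\theta(s/\varepsilon)\to\exp(sw)$ uniformly for $s\in[-1,2]$, and this segment lies in $U$ because $w$ is small.
\end{proof}

\subsection{Unrestricted Windows}

If $\exp$ is a diffeomorphism, then $U=G$ is normal convex and every window is admissible. The simplest non-abelian example is the $ax+b$ group, which we realize as the group of matrices
$$
g(\xi,\eta):=\begin{pmatrix}e^\xi&\eta\\0&e^{-\xi}\end{pmatrix},\qquad\xi,\eta\in\R .
$$
On this group, the window can decide both the sign and the size of a trend.

\begin{theorem}[Every slope occurs]\label{thm:any}
Let $\varepsilon>0$ be sufficiently small, and consider the data
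$$
g(-2\varepsilon,0),\quad g(-\varepsilon,-\varepsilon),\quad g(\varepsilon,\varepsilon),\quad g(2\varepsilon,0)\qquad\text{at the times}\qquad-2,\ -1,\ 1,\ 2 .
$$
For every $\beta\in\R$, there is an $L\ge2$ such that $t\mapsto g\bigl(\varepsilon t,\beta\sinh(\varepsilon t)\bigr)$ is the only $[-L,L]$-fit in the whole group.
\end{theorem}
\begin{proof}
The coordinate $\xi$ is a homomorphism to $\R$, and its differential annihilates all brackets. Applying this differential to~\eqref{eq:fit} gives the equations of linear regression for the values $\varepsilon t_i$. Thus every fit has $\xi(t)=\varepsilon t$. The geodesics with this property are
$$
g\bigl(\varepsilon t,\eta(t)\bigr),\qquad\eta(t)=\alpha\cosh(\varepsilon t)+\beta\sinh(\varepsilon t),\qquad\alpha,\beta\in\R .
$$
Let $Y:=\bigl(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\bigr)$, and let $\eta_i$ be the second coordinate of $f_i$. Along such a geodesic, $ZY=\varepsilon Y$ and $\log(\gamma(t_i)^{-1}f_i)=e^{-\varepsilon t_i}(\eta_i-\eta(t_i))Y$. By~\eqref{eq:group}, $r_i=(\eta_i-\eta(t_i))Y$, and~\eqref{eq:fit} becomes
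$$
\sum_ik(L\pm t_i)\bigl(\eta_i-\eta(t_i)\bigr)=0,\qquad k(s):=\frac{\varepsilon s^2}{\sinh(\varepsilon s)},\qquad k(0):=0 .
$$
The $\eta_i$ are odd in time, so the sum of the two equations is equivalent to $\alpha=0$. Their difference is equivalent to
\begin{equation}\label{eq:beta}
d_1\,(\varepsilon-\beta\sinh\varepsilon)-d_2\,\beta\sinh(2\varepsilon)=0,\qquad d_j:=k(L+j)-k(L-j).
\end{equation}

We claim that $d_1\ge0$ implies $d_2>0$. For $L=2$, we have $d_2=k(4)>0$. For $L>2$, consider $\psi(s):=(\log k)'(s)=2/s-\varepsilon\coth(\varepsilon s)$ on $s>0$. Lazarevi\'c's inequality~\cite{Mit70} states that $(\sinh x/x)^3>\cosh x$ for $x>0$. It gives
$$
\psi''(s)=\frac4{s^3}-\frac{2\varepsilon^3\cosh(\varepsilon s)}{\sinh^3(\varepsilon s)}>0 .
$$
By strict convexity, the quantity
$$
\frac1j\log\frac{k(L+j)}{k(L-j)}=\int_0^1\bigl(\psi(L+j\lambda)+\psi(L-j\lambda)\bigr)\,\dd\lambda
$$
is larger for $j=2$ than for $j=1$. This proves the claim.

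Consequently, $(d_1,d_2)$ never vanishes and has a continuous polar angle $\omega(L)\in(0,3\pi/2)$. At $L=2$,
$$
d_1=2-\tfrac{13}3\varepsilon^2+\cO(\varepsilon^4),\qquad d_2=4-\tfrac{32}3\varepsilon^2+\cO(\varepsilon^4).
$$
For small $\varepsilon$, we thus have $0<d_2<2d_1$, that is, $\omega(2)<\arctan2$. As $L\to\infty$, we have $d_j/k(L)\to-2\sinh(j\varepsilon)$, and therefore
$$
\omega(L)\to\pi+\arctan(2\cosh\varepsilon)>\pi+\arctan2 .
$$
Hence $(d_1,d_2)$ meets every line through the origin, and for each $\beta$ there is an $L$ that solves~\eqref{eq:beta}. If~\eqref{eq:beta} had a second solution for this $L$, then $(d_1,d_2)$ would be orthogonal to both $(\sinh\varepsilon,\sinh2\varepsilon)$ and $(\varepsilon,0)$. This is impossible because $(d_1,d_2)\ne0$.
\end{proof}

A Lie algebra is \emph{split solvable} if it is solvable and all $\ad_x$ have real spectrum. The exponential map of the corresponding simply connected group is a diffeomorphism~\cite{Dix57}. This class contains the simply connected nilpotent groups and the triangular matrices with positive diagonal. On these groups, the dependence on the window is either absent or unbounded.

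\begin{corollary}[Dichotomy for split solvable groups]
Let $G$ be simply connected and split solvable, and let $U=G$. If $\g$ is 4-Engel, then no fit depends on the window. Otherwise, every neighborhood of $e$ contains four points such that, for the times $-2,-1,1,2$, the parameters $\theta$ of their fits over all windows form an unbounded set.
\end{corollary}
\begin{proof}
The first statement is Corollary~\ref{cor:engel}. If $\g$ is not nilpotent, then some $\ad_x$ has a nonzero eigenvalue by Engel's theorem. This eigenvalue is real, so $G$ contains a copy of the $ax+b$ group. By~\eqref{eq:group}, fits in this subgroup are fits in $G$, and Theorem~\ref{thm:any} applies.

Now let $\g$ be nilpotent of step $n$ but not 4-Engel. We solve the equations along the lower central series $\g=\g^1\supseteq\g^2\supseteq\cdots$, as is done for barycenters in~\cite{CDM23}. By~\eqref{eq:group} and the Baker--Campbell--Hausdorff formula, $\sum_iK_c(t_i)r_i$ is a Lie polynomial in $x,v,y_1,\dots,y_N$ whose coefficients are polynomials in $c$. By~\eqref{eq:Lambda}, the map
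$$
\Phi(\theta):=\theta+H^{-1}F(\theta,\mby)
$$
is therefore $(\bar y,w)$ plus a sum of brackets whose coefficients are polynomials in $a$ and $b$.

If two parameters agree modulo $\g^j$, then their images under $\Phi$ agree modulo $\g^{j+1}$. Hence $\Phi^{n+1}(0)=\Phi^n(0)$, so $\Phi^n(0)$ is the parameter of an $[a,b]$-fit. It is a polynomial in $(\mby,a,b)$ and vanishes for $\mby=0$. For each window, it thus equals $\theta^{[a,b]}(\mby)$ when $\mby$ is small. By Theorem~\ref{thm:five}, there are arbitrarily small $\mby$ for which it is not constant in $(a,b)$. A nonconstant polynomial is unbounded on the quadrant $a\le-2$, $b\ge2$.
\end{proof}

\end{document}
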